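# Single-Run Derivative Estimation with Finite Variance for Discontinuous Sample Performances: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Leibniz divergence estimator of Ren, Fu, and L'Ecuyer differentiates the mean of an indicator-type sample performance in a single run, but it needs a diffeomorphic parametrization of the region selected by the indicator. We replace the parametrization with a least-squares problem solved at the sampled point. The resulting estimator applies to bounded regions of $\mathbb R^n$ defined by finitely many inequalities, each with a nonzero gradient where it is active. Their boundaries may meet in any way, and the inputs may be dependent. For $C^2$ inequalities, the estimator is unbiased at almost every parameter. For $C^s$ inequalities with $s>\max\{2,n-1\}$, it also has finite variance. The threshold is sharp: when $n\ge4$ and $s<n-1$, no unbiased rule computed from the model's derivatives at the sampled point can guarantee finite variance. For inequalities built from polynomials, exponentials, and logarithms, only finitely many parameters are exceptional.

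**Key words:** stochastic derivative estimation; Leibniz divergence rule; likelihood ratio; finite variance; Sard's theorem

## 1. Introduction

Gradient-based optimization and sensitivity analysis of a simulation model both rest on derivatives of its expected output. Let $X$ be an input vector in $\mathbb R^n$ with density $f(\cdot,\theta)$, where $\theta$ ranges over an open interval $\Theta$, and let $\psi(X,\theta)$ be a sample performance. We wish to estimate the derivative of
$$J(\theta)=\mathbb E(\psi(X,\theta))=\int\psi(x,\theta)f(x,\theta)\,dx .$$
In an inventory system, for instance, $X$ drives the demands, $\theta$ is a price, and $\psi$ is a cost incurred while cumulative demand stays below a threshold. Infinitesimal perturbation analysis differentiates $\psi$, and the likelihood ratio (LR) method differentiates $f$ (L'Ecuyer 1990). Neither accounts for jumps of $\psi$ that move with $\theta$.

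The push-out method (Rubinstein 1992) and the generalized LR (GLR) method (Peng et al. 2018) treat such jumps by a change of variables or an integration by parts. If the support has a boundary, a surface integral generally remains (Ren and Fu 2024), and for dependent inputs it calls for additional runs. Ren, Fu, and L'Ecuyer (2025), henceforth RFL, avoid it when the jumps come from an indicator. Their Theorem 1 gives an unbiased single-run estimator if the region selected by the indicator equals $h(V,\theta)$, for a fixed Lipschitz domain $V$ and known diffeomorphisms $h(\cdot,\theta)$. The topology of the region must therefore stay fixed, and $h$ must be found separately for each model. RFL leave a systematic construction for future work.

Related formulas appear in other fields. Uryasev (1994, 1995) writes derivatives of probability functions as volume and surface integrals. His surface term disappears if one supplies a velocity field compatible with every constraint. Lee et al. (2018) sample affine discontinuity surfaces. Lakshtanov (2026) treats Gaussian inputs and pairwise transversal surfaces by finding a root and replaying the model for each surface. In rendering, Bangaru et al. (2020, 2022) obtain a volume integral by interpolating boundary velocities over auxiliary points.

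This paper concerns sample performances of the form
$$\psi(x,\theta)=\varphi(x,\theta)\prod_{j=1}^m\mathbf 1\{c_j(x,\theta)>0\},\tag{1}$$
where $m$ is arbitrary. Without a parametrization, the main difficulty is the variance, because a velocity field may have to change rapidly near corners, cusps, and thin parts of the region. We obtain three results.

- **A closed-form single-run estimator has finite variance with no parametrization, rank, or transversality condition.** This holds at almost every (a.e.) $\theta$ for $C^s$ constraints with $s>\max\{2,n-1\}$. For $C^2$ constraints, the estimator is still unbiased and has all moments of order below two (Theorem 2). Theorem 1 and Proposition 2 treat a prescribed $\theta$.
- **The threshold $n-1$ cannot be lowered.** For $n\ge4$, every unbiased local rule fails to have finite variance on some model whose constraints are $C^s$ for all $s<n-1$ (Theorem 4).
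- **The construction removes the GLR surface integral.** It does so for piecewise smooth sample performances and, under a transversality condition, for arbitrary bounded outer functions (Theorem 3).

Several ingredients are borrowed. Our weights come from the squared-slack metric of constrained optimization (Jongen and Stein 2004). Lemma 2 is of the kind studied by Glaeser (1963) and Ghisi and Gobbino (2013). We count near-critical values by the method of Yomdin (1983), and the counterexample adapts constructions of Grinberg (1985) and Alberti et al. (2013).

Section 2 defines the velocity field. Sections 3 and 4 treat a fixed parameter and almost every parameter, respectively. Section 5 gives extensions, Section 6 proves sharpness and compares hypotheses, and Section 7 lists open questions.

## 2. A Least-Squares Velocity in $\mathbb R^n$ with Motivating Examples

Let $O\subseteq\mathbb R^n\times\Theta$ be open and let $c_1,\dots,c_m\in C^2(O)$. The operators $\nabla$ and $\operatorname{div}$ act on the spatial variables. Write $a_j=\nabla c_j$, $b_j=\partial_\theta c_j$, $H_j=\nabla^2c_j$, and
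$$D_\theta=\{x:\min_jc_j(x,\theta)>0\},\qquad F_\theta=\{x:\min_jc_j(x,\theta)\ge0\},\qquad \Gamma_\theta=F_\theta\setminus D_\theta .$$
We write $|E|$ for the Lebesgue measure of a set, $\sigma$ for $(n-1)$-dimensional Hausdorff measure, and $C$ for a constant that may change between lines. For noninteger $s$, $C^s$ is the usual local Hölder class.

The Leibniz divergence rule is the identity
$$\frac{d}{d\theta}\int_{D_\theta}G\,dx=\int_{D_\theta}\big(\partial_\theta G+\operatorname{div}(Gv)\big)\,dx.\tag{2}$$
It calls for a velocity $v$ with $b_j+a_j\cdot v=0$ on the face $c_j=0$. We impose these equations through a penalty. For $x\in F_\theta$, let
$$Q(x,\theta)=\min_{w\in\mathbb R^n}\Big\{|w|^2+\sum_{j=1}^m\frac{(b_j+a_j\cdot w)^2}{c_j}\Big\},\tag{3}$$
with $0/0=0$ and $r/0=\infty$ for $r>0$. The function $Q$ is Borel, since it is the increasing limit of the continuous functions obtained with denominators $c_j+\epsilon$. On $D_\theta$, the minimizer is the $C^1$ field
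$$v=-P\sum_j\frac{b_ja_j}{c_j},\qquad P=\Big(I_n+\sum_j\frac{a_ja_j^T}{c_j}\Big)^{-1}.\tag{4}$$
The inverse exists whatever the rank of the gradients.

**Lemma 1.** *On $D_\theta$, put $\mu_j=(b_j+a_j\cdot v)/c_j$, $\eta_j=Pa_j/c_j$, and $r_j=\nabla b_j+H_jv$. Then*
$$|v|^2\le Q,\qquad \mu_j^2\le Q/c_j,\qquad 0\le\eta_j\cdot a_j\le1,\qquad |\eta_j|^2\le1/c_j,$$
*and*
$$\operatorname{div}v=\sum_j\big(\mu_j\,\eta_j\cdot a_j-\mu_j\operatorname{tr}(PH_j)-\eta_j\cdot r_j\big).\tag{5}$$
*If a prime denotes differentiation along a fixed unit vector $e$, then*
$$(\operatorname{tr}P)'=\sum_j\big(c_j'|\eta_j|^2-2\eta_j^TPH_je\big),\qquad -Q'=\sum_j\big(c_j'\mu_j^2-2\mu_j\,r_j\cdot e\big).\tag{6}$$

*Proof.* The first two bounds follow from $Q=|v|^2+\sum_jc_j\mu_j^2$. Testing $P^{-1}\succeq a_ja_j^T/c_j$ on the vector $Pa_j$ gives $a_j^TPa_j\le c_j$. Together with $P^2\preceq P$, this yields the other two bounds.

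Differentiate $v+\sum_j\mu_ja_j=0$ and $c_j\mu_j=b_j+a_j\cdot v$, and eliminate $\mu_j'$. The result is
$$v'=-\sum_j\big(\mu_jPH_j+\eta_j(r_j-\mu_ja_j)^T\big)e,$$
and taking the trace gives (5). The first identity in (6) follows from $P'=-P(P^{-1})'P$. For the second, differentiate the objective in (3) with $w$ held at its minimizer. ∎

**Example 1.** Consider the corner $c_1=x_1-\theta$, $c_2=x_2$. Inverse-distance interpolation of the two normal velocities gives the field $(c_2/(c_1+c_2),0)$. Its divergence, $-c_2/(c_1+c_2)^2$, is not square integrable near the corner. Formula (4) instead gives the smooth field $(1/(1+c_1),0)$. ∎

**Example 2.** The inventory model of RFL leads to the constraints $c_i=x_i$ for $i\le n$ and $c_{n+1}=\Delta-\sum_i\log(x_i+\theta)$, with $1<\theta<e^{\Delta/n}$. With $\alpha_i=x_i/(1+x_i)$ and $\gamma_i=1/(x_i+\theta)$, formula (4) becomes
$$v_i=-\frac{\alpha_i\gamma_i\sum_k\gamma_k}{c_{n+1}+\sum_k\alpha_k\gamma_k^2}.$$
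No recursive construction of $h$ is needed. Proposition 2(a) applies at every such $\theta$. ∎

**Example 3.** Let $X$ be uniform on $(0,1)^2$, and let $\{\theta_i\}$ be dense in $\Theta=(0,1)$. Choose nonzero smooth functions $\beta_i\ge0$ with disjoint supports in $(0,1)$ and $\|\beta_i\|_{C^i}\le2^{-i}$. Let $\psi$ be the indicator of
$$0<x_1<1,\qquad 0<x_2<\sum_i\beta_i(x_1)(\theta-\theta_i).$$
The four constraints are $C^\infty$, yet $J(\theta)=\sum_i(\theta-\theta_i)^+\int\beta_i$ has a kink at every $\theta_i$. The theorems of RFL imply differentiability on an interval, so they apply on no subinterval of $\Theta$. Theorem 2 below applies, and its exceptional null set is necessarily dense. ∎

## 3. Indicator-Type Sample Performances at a Fixed Parameter

We study (1) under two assumptions. Any inequalities needed to describe the support of $X$ are included among the $c_j$.

**Assumption 1.** *The $c_j$ belong to $C^2(O)$. For each compact $I\subset\Theta$, the set $\{(x,\theta):\theta\in I,\ x\in F_\theta\}$ is compact. If $x\in F_\theta$ and $c_j(x,\theta)=0$, then $a_j(x,\theta)\ne0$.*

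**Assumption 2.** *The function $\varphi$ belongs to $C^1(O)$. On the sets $D_\theta$, the density agrees with a function $f\in C^1(O)$. For each $\theta$, $|\nabla f|^2+|\partial_\theta f|^2\le Cf$ on $D_\theta$.*

The gradient condition concerns one constraint at a time. It allows tangencies, cusps, repeated constraints, and infinitely many components. The inequality in Assumption 2 is automatic if $f>0$ on $F_\theta$, and it is needed only for moments of order above one.

With $v$ given by (4), define the **least-squares divergence estimator**
$$T=\mathbf 1\{X\in D_\theta\}\Big(\partial_\theta\varphi+v\cdot\nabla\varphi+\varphi\big(\partial_\theta\log f+v\cdot\nabla\log f+\operatorname{div}v\big)\Big)(X,\theta).\tag{7}$$
By (5), it requires one matrix inversion and derivatives of order at most two, all at the sampled point. We analyze it under the boundary condition
$$\int_{\Gamma_\theta}Q(x,\theta)^{p/2}\,d\sigma<\infty,\qquad\text{where }1\le p\le2.\tag{8}$$
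The following five steps establish (2) for $G\in C^1(O)$ and lead to Theorem 1.

**Step 1: Localize.** Fix $\theta_0$ and $x_0\in F_{\theta_0}$. Choose a unit vector $e$ orthogonal to none of the gradients of the constraints that vanish at $(x_0,\theta_0)$. Use orthonormal coordinates $(z,y)\in\mathbb R^{n-1}\times\mathbb R$ centered at $x_0$, with $y$ along $e$. If $n=1$, the variable $z$ is absent.

There are $\kappa>0$, $\ell\in(0,1/2]$, a ball $B\ni0$, and an open interval $I\ni\theta_0$ such that, on the closure of $B\times(-\ell,\ell)\times I$, each constraint has one of three types:

- *increasing*, with $\partial_yc_j\ge\kappa$;
- *decreasing*, with $\partial_yc_j\le-\kappa$;
- *slack*, with $c_j\ge\kappa$.

The slack constraints are those that are positive at $(x_0,\theta_0)$. After shrinking $B$ and $I$, each of the others vanishes exactly on a graph $y=u_j(z,\theta)$ with $|u_j|\le\ell/2$. The function $u_j$ is as smooth as $c_j$ on a neighborhood of $\overline B\times\overline I$.

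Finitely many boxes $B\times(-\ell,\ell)$ cover $F_{\theta_0}$. Take a subordinate smooth partition of unity that sums to one near $F_{\theta_0}$. By compactness, it sums to one on $F_\theta$ for all $\theta$ in a smaller interval $I$. Since (2) is linear in $G$, we may work in one box and suppose that $G$ vanishes near its boundary.

Let $y_-$ be the maximum of $-\ell$ and the $u_j$ of the increasing constraints. Let $y_+$ be the minimum of $\ell$ and the $u_j$ of the decreasing constraints. The slice of $D_\theta$ over $z$ is $\{y_-<y<y_+\}$. Define
$$\overline Q(z)=1+Q(z,y_-,\theta)+Q(z,y_+,\theta)$$
if $y_-\le y_+$, and $\overline Q(z)=1$ otherwise. Each endpoint lies either in $\Gamma_\theta$ or at $y=\pm\ell$. In the latter case all $c_j\ge\kappa\ell/2$, so $Q\le C$. Thus (8) implies $\int_B\overline Q^{p/2}dz<\infty$.

**Step 2: Bound $Q$ on a slice.** Let $x$ lie in a slice, let $x_*$ be a nearest endpoint, and put $t=|x-x_*|=\min\{y-y_-,y_+-y\}$. All three types of constraints satisfy $c_j(x)\ge\kappa t$. Hence $c_j(x_*)\le c_j(x)+Ct\le Cc_j(x)$.

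Suppose $Q(x_*)<\infty$, and use a minimizer $w$ at $x_*$ as a trial vector at $x$. Each residual $b_j+a_j\cdot w$ changes by at most $Ct(1+|w|)$. Therefore $Q(x)\le CQ(x_*)+Ct(1+|w|^2)$, which gives
$$Q(z,y,\theta)\le C\,\overline Q(z)\qquad(y_-<y<y_+).\tag{9}$$

**Step 3: Integrate the squared divergence along a slice.** The pointwise bounds in Lemma 1 involve $1/c_j$, which is not integrable. We use (6) to replace the singular terms by exact derivatives.

Let $S$ be the sum of $1/c_j$ over the decreasing and slack constraints. On the lower half of the slice, these constraints satisfy $c_j\ge\kappa(y_+-y_-)/2$. The integral of $S$ over that half is thus at most $m/\kappa$.

In (6), use $c_j'\ge\kappa$ for the increasing constraints and the bounds of Lemma 1 for the others. Since $|r_j|^2\le C(1+Q)$, Young's inequality gives
$$\frac\kappa2\sum_j|\eta_j|^2\le(\operatorname{tr}P)'+C(1+S),\qquad \frac\kappa2\sum_j\mu_j^2\le-Q'+C(1+Q)(1+S).$$
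Integrate over compact subintervals of the lower half, using $0\le\operatorname{tr}P\le n$ and $0\le Q\le C\overline Q$. We obtain $\int\sum_j|\eta_j|^2dy\le C$ and $\int\sum_j\mu_j^2dy\le C\overline Q$. Reversing $e$ gives the same bounds on the upper half.

By (5), $|\operatorname{div}v|^2\le C\sum_j(\mu_j^2+(1+Q)|\eta_j|^2)$. This proves the case $p=2$ of
$$\int_{y_-}^{y_+}\big(|v|^p+|\operatorname{div}v|^p\big)\,dy\le C\,\overline Q(z)^{p/2}.\tag{10}$$
Hölder's inequality gives the other cases.

**Step 4: Differentiate slice by slice.** We have
$$\int_{D_\theta}G\,dx=\int_B\int_{y_-}^{\max\{y_-,y_+\}}G\,dy\,dz,$$
and the inner integral is Lipschitz in $\theta$, uniformly in $z$.

Fix $\theta$ satisfying (8). The gradient of a $C^1$ function vanishes a.e. on its zero set. Hence, for a.e. $z$, we have $\overline Q(z)<\infty$, and $\nabla_zu_j=\nabla_zu_k$ whenever $u_j=u_k$. Fix such a $z$. On the graph of $u_j$,
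$$a_j=\partial_yc_j\,(-\nabla_zu_j,1),\qquad b_j=-\partial_yc_j\,\partial_\theta u_j .$$
If $y_-\le y_+$, finiteness of $Q$ at an endpoint gives a single vector $w$ with $w\cdot(-\nabla_zu_j,1)=\partial_\theta u_j$ for every graph through that endpoint. These graphs therefore share the same $\partial_\theta u_j$.

Consequently, $y_\pm$ are differentiable at $\theta$ when $y_-<y_+$, and the inner integral has derivative zero when $y_-\ge y_+$. Dominated convergence yields
$$\frac d{d\theta}\int_{D_\theta}G\,dx=\int_{D_\theta}\partial_\theta G\,dx+\int_{\{y_-<y_+\}}\big(G|_{y_+}\partial_\theta y_+-G|_{y_-}\partial_\theta y_-\big)\,dz.\tag{11}$$

**Step 5: Convert the endpoint terms into a volume integral.** Let $t=\min\{y-y_-,y_+-y\}$ and $\zeta_\epsilon=\min\{1,(t/\epsilon-1)^+\}$. The field $\zeta_\epsilon Gv$ is Lipschitz with compact support in $D_\theta$, so
$$\int_{D_\theta}\zeta_\epsilon\operatorname{div}(Gv)\,dx=-\int_B\frac1\epsilon\int_{\{\epsilon<t<2\epsilon\}}G\,v\cdot\nabla t\,dy\,dz .$$
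By (10), the left side tends to $\int_{D_\theta}\operatorname{div}(Gv)\,dx$ as $\epsilon\downarrow0$. By (9), the integrand in $z$ on the right is bounded by the integrable function $C\overline Q^{1/2}$.

For $z$ as in Step 4, $v$ is bounded on the slice, and $|b_j+a_j\cdot v|\le(c_jQ)^{1/2}\to0$ at an endpoint where $c_j$ vanishes. Thus $v\cdot\nabla t$ tends to $\partial_\theta y_-$ at the lower endpoint and to $-\partial_\theta y_+$ at the upper one. Endpoints at $\pm\ell$ contribute nothing, since $G$ vanishes near them. The right side therefore tends to the last integral in (11), which proves (2).

**Theorem 1.** *Under Assumptions 1 and 2, $J$ is locally Lipschitz. At every $\theta$ satisfying (8), identity (2) holds for all $G\in C^1(O)$, the derivative $J'(\theta)$ exists, and*
$$J'(\theta)=\mathbb E(T),\qquad \mathbb E(|T|^p)<\infty .$$

*Proof.* Apply Steps 1–5 to $G=\varphi f$. At a zero of $f$ in $D_\theta$, nonnegativity forces the first derivatives of $f$ to vanish. The right side of (2) is therefore $\mathbb E(T)$. Assumption 2 and $p\le2$ give $|T|^pf\le C(1+|v|^p+|\operatorname{div}v|^p)$, which is integrable by (10). ∎

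## 4. Combining the Boundary Condition with a Sard-Type Estimate

We now show that (8) holds automatically at a.e. $\theta$. We need a one-dimensional estimate and a selection principle.

**Lemma 2.** *For compactly supported $h\in C^2(\mathbb R)$ and $\lambda>0$,*
$$|\{\lambda|h|<(h')^2\}|\le32\|h''\|_{L^1}/\lambda .$$
*If $h''$ is $\alpha$-Hölder with $0<\alpha\le1$, then for every $\gamma>0$,*
$$|\{\lambda|h|<(h')^2\le\gamma^2\}|\le C\gamma^{\alpha/(1+\alpha)}/\lambda,$$
*where $C$ depends only on $\alpha$, the Hölder constant, and the diameter of the support.*

*Proof.* Let $N_\beta$ count the components of $\{|h'|>\beta/4\}$ that contain a point with $|h'|>\beta/2$. On each of them, $h$ is monotone, and $\{|h|<\beta^2/\lambda\}$ has measure at most $8\beta/\lambda$. Splitting according to $\beta/2<|h'|\le\beta$ gives
$$|\{\lambda|h|<(h')^2\le\gamma^2\}|\le\frac8\lambda\sum_{\beta\in\{\gamma,\gamma/2,\dots\}}\beta N_\beta .$$
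On each counted component, $|h'|$ crosses the range $(\beta/4,\beta/2)$. These ranges are disjoint, so $\sum\beta N_\beta\le4\|h''\|_{L^1}$. Taking $\gamma\ge\|h'\|_\infty$ proves the first claim.

Each counted component also contains a maximum of $|h'|$, where $h''=0$. Its length $r$ therefore satisfies $Cr^{1+\alpha}\ge\beta/4$. Hence $N_\beta\le C\beta^{-1/(1+\alpha)}$, and summation proves the second claim. ∎

The next lemma is a standard consequence of definable choice, the monotonicity theorem, and uniform finiteness (van den Dries 1998, Chapters 3, 6, and 7). In this section we use it only for semialgebraic families.

**Lemma 3.** *Consider a definable family of sets $S\subseteq\mathbb R^d\times\mathbb R$ in an o-minimal expansion of the real field. There is an $N$ such that the projection of each $S$ onto the last coordinate is a union of at most $N$ points and open intervals with the following property. Over each interval there is a $C^1$ curve $z(\theta)$ with monotone coordinates and $(z(\theta),\theta)\in S$.*

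In the following proposition, a dot denotes $\partial_\theta$ and $\nabla$ acts on $z$.

**Proposition 1.** *Let $h_1,\dots,h_m\in C^2(\mathbb R^d\times\mathbb R)$ have compact support, and define*
$$q(z,\theta)=\min_{w\in\mathbb R^d}\Big\{|w|^2+\sum_{k:\,h_k>0}\frac{(\dot h_k+\nabla h_k\cdot w)^2}{h_k}\Big\}.$$

*(a) For all $\lambda>0$, $|\{q>\lambda\}|\le C/\lambda$, where $C$ depends only on $m$, the supports, and the $C^2$ norms. In particular, $\iint q^{p/2}dz\,d\theta<\infty$ for $1\le p<2$.*

*(b) If all $h_k$ are $C^s$ with $s>\max\{2,d\}$, then $\int q(z,\theta)\,dz<\infty$ for a.e. $\theta$.*

*Proof.* The function $q$ is finite, Borel, and compactly supported. Taking $w=0$ shows that $\{q>\lambda\}$ is the union of the sets
$$E_k=\{q>\lambda,\ 0<\lambda h_k<m\dot h_k^2\}.$$
Lemma 2, applied in $\theta$ for each $z$, proves (a). It also gives
$$|\{|h_k|\le r,\ |\dot h_k|\ge\gamma/2\}|\le Cr/\gamma^2\qquad(r,\gamma>0).\tag{12}$$

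Part (b) is trivial for $d=0$, so let $d\ge1$. We improve (a) by a power of $\lambda$ after discarding a small set of parameters. For large $\lambda$, put
$$\rho=\lambda^{-1/(4s)},\qquad\delta=\rho^{s-1},\qquad\gamma=\rho^{\min\{1/2,\,(s-d)/4\}} .$$
Then $\delta\ge\lambda^{-1/4}$, $\gamma^{-3}\le\lambda^{1/4}$, and $\rho/\gamma\to0$. On $E_k$ we have $0<h_k\le C/\lambda$. We divide $E_k$ into three parts.

*Part 1: $|\dot h_k|\le\gamma$.* By Lemma 2 with $\alpha=\min\{1,s-2\}$, this part has measure at most $C\lambda^{-1}\gamma^{\alpha/(1+\alpha)}$.

*Part 2: $|\dot h_k|>\gamma$ and $|\nabla h_k|\le\delta$.* Tile $\mathbb R^{d+1}$ by cubes of side $\rho$. On a cube that meets this part, $|h_k|\le C\rho$ and $|\dot h_k|\ge\gamma/2$. By (12), there are at most $C\rho^{-d}\gamma^{-2}$ such cubes.

On one of them, let $\Pi$ be the Taylor polynomial of $h_k$ of degree $\lfloor s\rfloor$ at the center. It approximates $h_k$ within $C\rho^s$ and its first derivatives within $C\rho^{s-1}$. The points of Part 2 therefore lie in the subset $S$ of the cube where
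$$|\Pi|\le C\rho^s,\qquad|\nabla\Pi|\le C\rho^{s-1},\qquad|\dot\Pi|\ge\gamma/2 .$$
All these sets belong to one semialgebraic family. Let $z(\theta)$, $\theta\in I'$, be a curve supplied by Lemma 3. Its length is at most $d\rho$, and $\dot\Pi$ has constant sign along it. Hence
$$\frac\gamma2|I'|\le\Big|\int_{I'}\Big(\frac d{d\theta}\Pi(z(\theta),\theta)-\nabla\Pi\cdot z'(\theta)\Big)d\theta\Big|\le C\rho^s .$$
Summing over intervals and cubes, the projection of Part 2 onto the $\theta$-axis lies in a set of measure at most $C\rho^{s-d}\gamma^{-3}\le C\rho^{(s-d)/4}$.

*Part 3: $|\dot h_k|>\gamma$ and $|\nabla h_k|>\delta$.* At such a point, choose $i$ with $|\partial_ih_k|>\delta/\sqrt d$, and consider the vector field
$$\Xi=(\partial_ih_k)\,\partial_\theta-\dot h_k\,\partial_i .$$
Take the trial vector $w$ whose only nonzero coordinate is $w_i=-\dot h_k/\partial_ih_k$. It satisfies $|w|^2\le C\delta^{-2}\le\lambda/2$, and its residuals are $\Xi h_l/\partial_ih_k$. Since $q>\lambda$, some $l$ satisfies $0<\Lambda h_l<(\Xi h_l)^2$, where $\Lambda=\lambda\delta^2/(2md)$. Part 3 is thus covered by at most $md$ sets of the form
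$$Y=\{|h_k|\le C/\lambda,\ |\dot h_k|>\gamma,\ \Lambda|h_l|<(\Xi h_l)^2\}.$$

The field $\Xi$ is $C^1$, compactly supported, and divergence-free in $(z,\theta)$, and $\Xi h_k=0$. Its flow $\Phi_t$ therefore preserves Lebesgue measure and $h_k$. Let $t_0=\gamma/C'\le1$, with $C'$ a sufficiently large constant. For $0\le t\le t_0$,
$$\Phi_{-t}(Y)\subseteq Y':=\{|h_k|\le C/\lambda,\ |\dot h_k|\ge\gamma/2\},$$
and $|Y'|\le C/(\lambda\gamma^2)$ by (12).

Along any trajectory, $h_l$ has first derivative $\Xi h_l$ and uniformly bounded $C^2$ norm. Multiply it by a fixed cutoff equal to one near $[0,1]$ and apply Lemma 2. The trajectory then spends time at most $C/\Lambda$ in $Y$ during $[0,1]$. By Fubini's theorem,
$$t_0|Y|=\int_0^{t_0}|\Phi_{-t}(Y)|\,dt\le C|Y'|/\Lambda .$$
Thus $|Y|\le C\lambda^{-2}\gamma^{-3}\delta^{-2}\le C\lambda^{-5/4}$.

Together, the three parts give an $\epsilon>0$ and Borel sets $Z_\lambda\subset\mathbb R$ such that, for large $\lambda$,
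$$|Z_\lambda|\le C\lambda^{-\epsilon},\qquad|\{(z,\theta):q>\lambda,\ \theta\notin Z_\lambda\}|\le C\lambda^{-1-\epsilon}.$$
Take $\lambda=2^i$. By the Borel–Cantelli lemma, a.e. $\theta$ lies in only finitely many $Z_{2^i}$. By Tonelli's theorem, the sum $\sum_i2^i|\{z:q(z,\theta)>2^i\}|\,\mathbf 1\{\theta\notin Z_{2^i}\}$ is finite for a.e. $\theta$. These two facts imply (b). ∎

We can now prove the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Outside a null set of parameters that depends only on the constraints, the following statements are true.*

*(a) $J'(\theta)=\mathbb E(T)$, and $\mathbb E(|T|^p)<\infty$ for all $1\le p<2$.*

*(b) If the constraints are $C^s$ for some $s>\max\{2,n-1\}$, then $\operatorname{Var}(T)<\infty$.*

*Proof.* Countably many intervals $I$ from Step 1 cover $\Theta$. For $\theta\in I$, finitely many graphs $y=u(z,\theta)$ cover $\Gamma_\theta$, and $d\sigma\le C\,dz$ on each. Fix one graph and put $h_k(z,\theta)=c_k(z,u(z,\theta),\theta)$. Multiply by a cutoff equal to one on $B\times I$, and let $q$ be as in Proposition 1, with $d=n-1$.

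For $w\in\mathbb R^{n-1}$, let $\widehat w=(w,\dot u+\nabla u\cdot w)$. The chain rule gives $b_k+a_k\cdot\widehat w=\dot h_k+\nabla h_k\cdot w$ on the graph. At a.e. $(z,\theta)$, every $h_k$ that vanishes also has vanishing first derivatives, so its residual is zero. Since $|\widehat w|^2\le C(1+|w|^2)$, we obtain
$$Q(z,u(z,\theta),\theta)\le C(1+q(z,\theta))$$
for a.e. $(z,\theta)$ with $(z,u(z,\theta))\in F_\theta$.

Proposition 1(a), applied along a sequence $p\uparrow2$, now gives (8) for all $p<2$ at a.e. $\theta$. Under the hypothesis of (b), Proposition 1(b) gives (8) with $p=2$. Theorem 1 completes the proof. ∎

Combined with (10), the proof also shows that
$$\int_I\int_{D_\theta}\big(|v|^p+|\operatorname{div}v|^p\big)\,dx\,d\theta\le C\qquad(1\le p<2),\tag{13}$$
where $C$ depends only on $m$, $p$, the localization in Step 1, and $C^2$ bounds for the constraints.

## 5. Extensions of the Least-Squares Divergence Estimator

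### 5.1. Conditions That Can Be Checked Directly

Since $\sigma(\Gamma_\theta)<\infty$, boundedness of $Q(\cdot,\theta)$ implies (8) with $p=2$.

**Proposition 2.** *Under Assumptions 1 and 2, $Q(\cdot,\theta)$ is bounded on $F_\theta$, and hence $T$ is unbiased with finite variance, in each of the following cases.*

*(a) At every point of $F_\theta$, the gradients of the vanishing constraints are linearly independent.*

*(b) For all $t$ near $\theta$, $F_t=h(V,t)$ for a fixed set $V$, where the curves $h(u,\cdot)$, $u\in V$, are uniformly bounded in $C^2$. The map $h$ need not be invertible or known.*

*(c) The set $O$ and the constraints are definable in an o-minimal expansion of the real field, and $\theta$ avoids a finite set that depends only on the constraints.*

Case (c) includes formulas built from polynomials, exponentials, and logarithms (Wilkie 1996). It is an analogue of the generalized Sard theorem of Kurdyka et al. (2000).

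*Proof.* (a) Near a given point, the equations $b_j+a_j\cdot w=0$ for the constraints vanishing at that point have a bounded solution. The other $c_j$ are bounded away from zero. Now use compactness.

(b) The functions $\zeta(t)=c_j(h(u,t),t)$ are nonnegative and uniformly $C^2$. Hence $|\zeta'(\theta)|r\le\zeta(\theta)+Cr^2$ for all $r$ in a fixed interval $(0,r_0]$. Take $r$ to be a small fixed multiple of $\sqrt{\zeta(\theta)}$, or let $r\downarrow0$ if $\zeta(\theta)=0$. This gives Glaeser's inequality $\zeta'(\theta)^2\le C\zeta(\theta)$. Use $w=\partial_th(u,\theta)$ in (3).

(c) For a compact interval $I\subset\Theta$, consider the uniformly bounded definable family
$$S_\Lambda=\{(x,\zeta,\theta):\ \theta\in I,\ x\in F_\theta,\ \zeta_j^2=4c_j\text{ for all }j,\ Q\ge\Lambda^2\}.$$
Along a curve from Lemma 3, $b_j+a_j\cdot x'=\zeta_j\zeta_j'/2$. The trial vector $w=x'$ gives $\Lambda^2\le Q\le|x'|^2+|\zeta'|^2$. The curves have uniformly bounded length, so the projection of $S_\Lambda$ has measure at most $C/\Lambda$. The set of $\theta$ at which $Q(\cdot,\theta)$ is unbounded is therefore null. Being definable, it is finite. ∎

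### 5.2. Piecewise Smooth Sample Performances

Suppose that $\psi$ and $f$ have different $C^1$ formulas on the different sign cells of $(c_1,\dots,c_m)$, and that each contributing cell satisfies Assumptions 1 and 2. Changing the sign of $c_j$ does not change its squared residual. Formula (4), with $|c_j|$ in the denominators, therefore gives the velocity on every cell. Summing over cells proves Theorem 2 for
$$\partial_\theta\psi+v\cdot\nabla\psi+\psi\,(\partial_\theta\log f+v\cdot\nabla\log f+\operatorname{div}v).$$
Only the branch containing $X$ is evaluated. For a GLR sample performance $\varphi(g(X,\theta))$ of this type, no surface integral appears and $g$ need not be invertible.

### 5.3. General Discontinuities

Let $\psi=\varphi(g(x,\theta))\mathbf 1\{x\in D_\theta\}$, where $g:O\to\mathbb R^k$, $k<n$, and $\varphi$ is only bounded and Borel. The set $D_\theta$ may simply be the support of $X$.

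**Assumption 3.** *For some $\bar g$, the map $(x,\theta)\mapsto(g,\bar g,\theta)$ is a $C^2$ diffeomorphism of $O$ onto an open subset of $\mathbb R^{n+1}$. If $x\in F_\theta$ and $c_j(x,\theta)=0$, then $a_j$ is not in the row space of the Jacobian of $g$ in $x$. The function $f\in C^1(O)$ is the density on each $D_\theta$ and is positive on each $F_\theta$.*

Write $(\xi,\bar x)=(g,\bar g)$, and let $\tilde c_j$ and $\tilde f$ be the constraints and density in these variables. Let $\tilde v$ be the field (4) formed in $\bar x$ with $\xi$ fixed. Define $W=(\partial_\theta\tilde f+\operatorname{div}_{\bar x}(\tilde f\tilde v))/\tilde f$ at the transformed sample if $X\in D_\theta$, and $W=0$ otherwise.

**Theorem 3.** *Under Assumptions 1 and 3, for a.e. $\theta$, $J'(\theta)=\mathbb E(\psi W)$ simultaneously for all bounded Borel $\varphi$, and $\mathbb E(|W|^p)<\infty$ for $1\le p<2$.*

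*Proof.* We have $J(\theta)=\int\varphi(\xi)\pi(\xi,\theta)\,d\xi$, where $\pi=\int_{\{\min_j\tilde c_j>0\}}\tilde f\,d\bar x$. The row-space condition says that the active constraints have nonzero $\bar x$-gradients. We may therefore carry out Step 1 in the variables $(\xi,\bar x)$, with each direction $e$ in the $\bar x$-subspace. The sections of these boxes at fixed $\xi$ localize the problem in $\bar x$, with constants independent of $\xi$.

On the resulting interval $I$, $\pi(\xi,\cdot)$ is uniformly Lipschitz and vanishes for $\xi$ outside a compact set. The proof of Theorem 2 gives (2) on each fiber, so $\partial_\theta\pi=\int W\tilde f\,d\bar x$ for a.e. $(\xi,\theta)$. Integrating (13) over $\xi$ gives $\int_I\mathbb E(|W|^p)\,d\theta<\infty$. By Fubini's theorem, for a.e. $\theta$ the formula for $\partial_\theta\pi$ holds at a.e. $\xi$. At such a $\theta$, dominated convergence proves the claim for every bounded $\varphi$. ∎

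The restriction $p<2$ is necessary for a weight that does not depend on $\varphi$. Let $X$ be uniform on $(0,1)^2$ and $g=x_1+x_2-\theta$. Any such weight satisfies $\mathbb E(W\mid g)=\partial_\theta\log\pi$, where $\pi$ is a translated triangular density. Hence $\mathbb E(W^2)\ge\int(\partial_\theta\pi)^2/\pi\,d\xi=\infty$.

### 5.4. Unbounded Regions

**Proposition 3.** *Keep Assumptions 1 and 2, but replace compactness by the requirement that $\{(x,\theta):x\in F_\theta\}$ be closed in $\mathbb R^n\times\Theta$. Suppose that $\mathbb E|\psi|<\infty$ for every $\theta$ and that $\mathbb E\big(|T|+|\psi||v|/(1+|X|)\big)$ is locally integrable in $\theta$. Then $J$ is locally absolutely continuous and $J'=\mathbb E(T)$ a.e.*

*Proof.* Let $\chi$ be smooth, compactly supported, and equal to one near the origin. The arguments of Sections 3 and 4 are local, so they apply to $\chi(x/L)\psi$. Its mean is locally Lipschitz, with a.e. derivative
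$$\mathbb E\big(\chi(X/L)T+L^{-1}\psi\,v\cdot(\nabla\chi)(X/L)\big).$$
Integrate over a compact parameter interval and let $L\to\infty$, using dominated convergence. ∎

## 6. Sharpness and Comparisons with the Leibniz Estimators

### 6.1. The Smoothness Threshold

Let $n\ge4$. A *local rule* is a Borel function of the values at $(X,\theta)$ of $\psi,f,c_1,\dots,c_m$ and their partial derivatives of order at most $n-2$. Higher derivatives need not exist when $s<n-1$. The estimator (7) is a local rule, but a general rule need not be linear in $\psi$ or arise from a velocity field.

**Theorem 4.** *Let $n\ge4$ and $m=n+1$. Suppose that a local rule is unbiased at a.e. $\theta$ for every $C^\infty$ model satisfying Assumptions 1 and 2. Then there is a model satisfying these assumptions, with uniform input, constant $\varphi$, and constraints in $C^s$ for every $s<n-1$, on which the rule has infinite second moment for a set of parameters of positive measure.*

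*Proof.* We first determine what the rule must do on flat slabs. We then construct a region that looks like a thin flat slab on a large set.

Put $d=n-1$, $x=(z,y)$, and $\Theta=(0,1)$. Let $X$ be uniform on $(-n-2,n+2)^n$, with density $f_0$. Choose a smooth $\chi$ on $[0,\infty)$ that equals one near zero, is positive on $[0,1)$, and equals $1-t$ for $t\ge1/2$. For $L\in\{1,\dots,n\}$ and $u:\mathbb R^d\to[0,1]$, consider
$$c_1=y,\qquad c_2=\theta-u(z)-y,\qquad c_{2+i}=\chi(\operatorname{dist}(z_i,[0,L]))\quad(1\le i\le d).$$
Let $\tau$ be the output of the rule for $\varphi\equiv1$ minus its output for $\varphi\equiv0$. It vanishes a.e. outside $D_\theta$. Inside $D_\theta$, it is a function of the constraints and their derivatives.

*Flat slabs.* Take $u\equiv0$. For a.e. $\theta$, unbiasedness gives
$$\int_{D_\theta}\tau\,dx=(L+2)^d,\qquad L=1,\dots,d+1.$$
On $z\in[0,L]^d$, we have $\tau=\tau_0(c_1,c_2)$ for a Borel function $\tau_0$ independent of $L$ and $\theta$.

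Split the range of each $z_i$ into $(-1,0)$, $[0,L]$, and $(L,L+1)$. A product piece with $k$ middle factors contributes $L^k$ times a finite number independent of $L$. The left side is therefore a polynomial in $L$ of degree at most $d$, and it equals $(L+2)^d$ at $d+1$ points. Comparing coefficients of $L^d$ and applying the Cauchy–Schwarz inequality gives
$$\int_0^r\tau_0(y,r-y)\,dy=1,\qquad\int_0^r\tau_0(y,r-y)^2dy\ge\frac1r\qquad\text{for a.e. }r\in(0,1).\tag{14}$$

*The rough boundary.* Construct a Cantor set $K\subset[0,1]$ by removing, at stage $l\ge1$, a centered open gap of length $g_l=2^{-l}(l+1)^{-2}$ from each remaining interval. The total length removed is less than $1/2$. The digits $\epsilon_l(t)\in\{0,1\}$ recording the left–right choices are independent and fair under normalized Lebesgue measure on $K$.

In each gap of stage $l$, place a rescaled copy of a fixed nonnegative smooth bump, with integral $2^{-dl}(2^d-2)/(2^d-1)$. The bumps have disjoint supports. By scaling and interpolation, those of stage $l$ have a sum whose $C^{s-1}$ norm is at most $C2^{-dl}g_l^{-s}$. These norms are summable for $1\le s<d$.

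Let $\omega$ be the primitive of the sum of all bumps, with $\omega(0)=0$. Then $\omega\in C^s$ for every $s<d$, and its derivatives of orders $1,\dots,d-1$ vanish on $K$. An interval remaining after stage $l$ carries bump mass $2^{-dl}/(2^d-1)$. Together with the adjacent gap of stage $l$, it carries mass $2^{-dl}$. Hence $\omega(t)=\sum_l\epsilon_l(t)2^{-dl}$ on $K$.

Take $L=1$ and
$$u(z)=\sum_{i=1}^d2^{d-i}\omega(z_i).$$
On $K^d$, the binary expansion of $u(z)$ interleaves the digits of $z_1,\dots,z_d$. Thus $u$ maps normalized Lebesgue measure on $K^d$ to the uniform distribution on $[0,1]$.

For $z\in K^d$, the derivatives of $u$ of orders $1,\dots,n-2$ vanish. The rule therefore receives the same data as on a flat slab of height $\theta-u(z)$. By (14), for every $\theta\in(0,1)$,
$$\mathbb E(\tau^2)\ge f_0\int_{K^d}\frac{\mathbf 1\{u(z)<\theta\}}{\theta-u(z)}\,dz=f_0|K|^d\int_0^\theta\frac{dr}r=\infty .$$
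At each $\theta$, the rule thus has infinite second moment for $\varphi\equiv0$ or for $\varphi\equiv1$. One of these alternatives holds on a set of measure at least $1/2$. ∎

### 6.2. Comparison of Hypotheses

The estimator (7) has the same form as the Leibniz divergence estimator, with (4) in place of the velocity $\partial_\theta h\circ h^{-1}$. When a sufficiently smooth parametrization exists, Proposition 2(b) gives unbiasedness and finite variance at every parameter without constructing it. Theorem 2 continues to apply when none exists, as in Example 3.

We do require a description by finitely many inequalities that are jointly $C^2$ in $(x,\theta)$, whereas RFL allow an arbitrary Lipschitz reference domain. The regions in their maximum and inventory examples have such a description. Compared with the Leibniz integral estimator, Sections 5.2 and 5.3 need no samples from conditional distributions. Compared with Lakshtanov (2026), Theorem 2 needs no root finding, Gaussian input, or transversality, although its variance guarantee is for bounded regions.

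## 7. Conclusions

A least-squares velocity computed at the sampled point can replace the parametrization in the Leibniz divergence method. The resulting single-run estimator is unbiased and has finite variance at almost every parameter, however the boundaries intersect, once the constraints are $C^s$ with $s>\max\{2,n-1\}$. For $n\ge4$, no local rule achieves this below $n-1$.

The endpoint $s=n-1$ remains open. Our variance bound does not track the dependence on $n$ and $m$, and we have not tested the estimator numerically. Variance bounds for unbounded regions and for densities that are singular at the boundary would also be useful.

## References

Alberti G, Bianchini S, Crippa G (2013) Structure of level sets and Sard-type properties of Lipschitz maps. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 12:863–902.

Bangaru SP, Li TM, Durand F (2020) Unbiased warped-area sampling for differentiable rendering. *ACM Trans. Graph.* 39(6):245.

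Bangaru SP, Gharbi M, Li TM, et al. (2022) Differentiable rendering of neural SDFs through reparameterization. arXiv:2206.05344.

Ghisi M, Gobbino M (2013) Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 12:1001–1021.

Glaeser G (1963) Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13:203–210.

Grinberg EL (1985) On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly* 92:733–734.

Jongen HT, Stein O (2004) Constrained global optimization: Adaptive gradient flows. *Frontiers in Global Optimization* (Kluwer).

Kurdyka K, Orro P, Simon S (2000) Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56:67–92.

Lakshtanov E (2026) Unbiased Monte Carlo Greeks for discontinuous payoffs. arXiv:2609.06137.

L'Ecuyer P (1990) A unified view of the IPA, SF, and LR gradient estimation techniques. *Management Sci.* 36:1364–1383.

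Lee W, Yu H, Yang H (2018) Reparameterization gradient for non-differentiable models. arXiv:1806.00176.

Peng Y, Fu MC, Hu JQ, Heidergott B (2018) A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.* 66:487–499.

Ren X, Fu MC (2024) Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. *Proc. Winter Simulation Conf.*; arXiv:2504.19366.

Ren X, Fu MC, L'Ecuyer P (2025) Stochastic derivative estimation for discontinuous sample performances: A Leibniz integration perspective. arXiv:2511.00006.

Rubinstein RY (1992) Sensitivity analysis of discrete event systems by the "push out" method. *Ann. Oper. Res.* 39:229–250.

Uryasev S (1994) Derivatives of probability functions and integrals over sets given by inequalities. *J. Comput. Appl. Math.* 56:197–223.

Uryasev S (1995) Derivatives of probability functions and some applications. *Ann. Oper. Res.* 56:287–311.

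van den Dries L (1998) *Tame Topology and O-minimal Structures* (Cambridge University Press).

Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9:1051–1094.

Yomdin Y (1983) The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264:495–515.
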